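\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\hat{\widehat}
\def\tilde{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{High Dimensional Robust Inference for Cox Regression Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kong, Yu, Zhang and Cheng that the de-sparsified Lasso, studentized by a sandwich variance, is asymptotically normal in a possibly misspecified high dimensional Cox model. One bound on a third central moment controls every change of the Hessian, and one Lasso argument covers both the initial and the nodewise estimator. The stochastic errors need only Hoeffding's inequality and second moments. The proof also relaxes the row sparsity of the inverse information matrix from $o(\{\sqrt n/\log p\}^{2/3})$ to $o(\sqrt n/\log p)$. Studentization requires a non-degenerate variance, which the original proof assumes tacitly. An explicit example shows that this condition cannot be dropped.

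\medskip
\noindent\textbf{Keywords:} Cox regression, de-sparsified Lasso, model misspecification, sandwich variance, self-concordance
\end{abstract}

\section{Introduction}

Survival studies with genomic covariates often record more variables than patients. The model of \citet{cox} is then commonly fitted with a Lasso penalty, whose estimation error was studied by \citet{huang} and \citet{kongnan}. Confidence intervals require a correction for the bias of the penalty, such as the de-sparsifying step of \citet{zhang}, \citet{vdg14} and \citet{jm}. \citet{kyzc}, henceforth KYZC, combined this step with the robust variance of \citet{linwei}. Their main result, Theorem~2, says that each studentized coordinate is asymptotically standard normal around a pseudo-true value, whether or not the Cox model holds. Our references to KYZC are to the arXiv version.

The proof in KYZC is long. It factors the Hessian through an $n^2\times p$ matrix, and it compares the factors at the estimated and pseudo-true parameters by inverting $n^2\times n^2$ weight matrices. Four lemmas and a bracketing bound then give a rate for the estimated inverse Hessian. The Taylor remainder is treated by a separate expansion. Two further ingredients are imported: the rate of the Lasso, adapted from \citet{kongnan} with the proof omitted, and the fixed dimensional limit theorem of \citet{linwei}.

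We prove the theorem, together with what is needed of these two ingredients, from three observations. First, the derivatives of the log partial likelihood are averages of cumulants over risk sets. A single Cauchy--Schwarz bound on the third cumulant gives the curvature needed by the Lasso, the plug-in error in the nodewise Lasso and the Taylor remainder. Second, the two Lasso problems then satisfy the same basic inequality in the same seminorm, so they can be analyzed at once. No rate for the inverse Hessian is needed, and this is why the sparsity condition improves. Third, risk set averages enter only at the observed times, and they are averaged over these times. Conditioning on one observation therefore replaces uniform convergence in time, and no empirical process theory is used.

One qualification concerns the statement itself. KYZC divide by the sandwich variance without assuming that it stays away from zero. Our expansions of the estimator and of its standard error hold without such a condition. The studentized limit does need one: Section~\ref{sec:example} gives a model that satisfies all the assumptions of KYZC and in which the statistic diverges.

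The individual tools have earlier sources. The two-sided comparison of Cox Hessians is in \citet[Lemma~3.2]{huang}, and deriving it from a third derivative is the self-concordance method of \citet{bach}. The Lasso argument follows \citet{brt}, with the convexity device of \citet{vdg08}. Measuring the plug-in error in a prediction norm is from \citet{vdg14} and is also used by KYZC. Working with the unnormalized nodewise direction follows \citet{zhang}, \citet{bvdg} and \citet{ning}. The influence function is that of \citet{linwei}, and the variance calculation for a degenerate kernel goes back to \citet{hoeffding}. Our contribution is to reduce the theorem to these few steps. The closest work on correctly specified Cox models is the decorrelation method of \citet{fang}. Other constructions are given by \citet{yu}, \citet{xia} and \citet{fan}, whose theorems also take the Cox model to be true. We know of no earlier proof of the misspecified result other than that of KYZC.

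\section{Robust de-sparsified Lasso estimator}

Let $T$ be a failure time, $C$ a censoring time and $X\in\mathbb R^p$ a covariate vector. We observe $n$ independent copies $(Y_i,\Delta_i,X_i)$ of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=1(T\le C)$. The matrix $\bX$ has rows $X_i^T$. The working model, which may be false, is that the conditional hazard of $T$ equals
\begin{equation}\label{model}
\alpha(t)\exp(X^T\beta).
\end{equation}
Define
\[
\hat\mu_0(t;\beta)=\frac1n\sum_{k=1}^n1(Y_k\ge t)e^{X_k^T\beta},\qquad
\hat E_{t,\beta}f=\frac{1}{n\hat\mu_0(t;\beta)}\sum_{k=1}^n1(Y_k\ge t)e^{X_k^T\beta}f(X_k).
\]
For $t\in\{Y_1,\dots,Y_n\}$, the operator $\hat E_{t,\beta}$ is the expectation under a probability distribution on the risk set. Write $\hat{\Cov}_{t,\beta}$ for the corresponding covariance. The negative log partial likelihood is the convex function $l_n(\beta)=-n^{-1}\sum_i\Delta_i\{X_i^T\beta-\log\hat\mu_0(Y_i;\beta)\}$, with derivatives
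\[
\dot l_n(\beta)=-\frac1n\sum_{i=1}^n\Delta_i(X_i-\hat E_{Y_i,\beta}X),\qquad
\ddot l_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\,\hat{\Cov}_{Y_i,\beta}(X).
\]

Fix a coordinate $j$, with unit vector $e_j$. The Lasso and the nodewise Lasso are any minimizers
\begin{align}
\hat\beta&\in\arg\min_\beta\{l_n(\beta)+2\lambda\|\beta\|_1\},\label{lasso}\\
\hat\gamma&\in\arg\min_{g:\,g_j=0}\{(e_j-g)^T\hat\Sigma(e_j-g)+2\lambda_j\|g\|_1\},\qquad \hat\Sigma=\ddot l_n(\hat\beta).\label{node}
\end{align}
Problem (\ref{node}) is the nodewise regression of KYZC written in terms of its Gram matrix. The de-sparsified estimator $\hat b_j$ is given by
\[
\hat a=e_j-\hat\gamma,\qquad \hat\tau_j^2=e_j^T\hat\Sigma\hat a,\qquad \hat\Theta_j=\hat a/\hat\tau_j^2,\qquad
\hat b_j=\hat\beta_j-\hat\Theta_j^T\dot l_n(\hat\beta).
\]
Its robust variance estimate is $\hat\sigma_j^2(\beta)=n^{-1}\sum_i\{\hat\Theta_j^T\hat v_i(\beta)\}^2$, where
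\[
\hat v_i(\beta)=\Delta_i(X_i-\hat E_{Y_i,\beta}X)-\frac1n\sum_{k=1}^n\Delta_k\frac{1(Y_i\ge Y_k)e^{X_i^T\beta}}{\hat\mu_0(Y_k;\beta)}(X_i-\hat E_{Y_k,\beta}X).
\]
KYZC evaluate it at the pseudo-true parameter in their statement and at $\hat\beta$ in their proof. We cover both choices.

\section{Theoretical properties}

\subsection{Pseudo-true Parameter}

Put $\mu_0(t;\beta)=\E\{1(Y\ge t)e^{X^T\beta}\}$ and $E_{t,\beta}f=\E\{1(Y\ge t)e^{X^T\beta}f(X)\}/\mu_0(t;\beta)$, with covariance $\Cov_{t,\beta}$. Let $F(t)=P(Y\le t,\Delta=1)$. As in KYZC, the pseudo-true parameter $\beta_0$ and the information matrix $\Sigma$ are defined by
\begin{equation}\label{pseudo}
\E\{\Delta(X-E_{Y,\beta_0}X)\}=0,\qquad \Sigma=\int\Cov_{t,\beta_0}(X)\,dF(t).
\end{equation}
We assume below that $\Sigma$ is positive definite, so $\beta_0$ is unique by convexity. The population versions of the nodewise quantities are
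\[
\Theta_j=\Sigma^{-1}e_j,\qquad \tau_j^2=1/(\Sigma^{-1})_{jj},\qquad a=\tau_j^2\Theta_j,\qquad \gamma=e_j-a.
\]
Thus $\gamma_j=0$ and $\Sigma a=\tau_j^2e_j$. Let $s_0$ and $s_j$ be the numbers of non-zero entries of $\beta_0$ and $\gamma$. The influence function of the score is
\begin{equation}\label{influence}
v_i=\Delta_i(X_i-E_{Y_i,\beta_0}X)-\int\frac{1(Y_i\ge t)e^{X_i^T\beta_0}}{\mu_0(t;\beta_0)}(X_i-E_{t,\beta_0}X)\,dF(t),
\end{equation}
and the sandwich variance is $\sigma_j^2=\E(\Theta_j^Tv_1)^2$. The integrand in (\ref{influence}) has mean zero for each $t$, so the first equation in (\ref{pseudo}) says exactly that $\E v_i=0$.

\subsection{Asymptotic Distribution}

The dimension $p\ge2$, the coordinate $j$ and the distribution of the data may depend on $n$. The positive constants $K_1,K_2,K_3,\kappa,\xi$ do not.

\begin{assumption}\label{a1}
$\|X\|_\infty\le K_1$ almost surely.
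\end{assumption}
\begin{assumption}\label{a2}
$|X^T\beta_0|\le K_2$ almost surely.
\end{assumption}
\begin{assumption}\label{a3}
$\max_{i,k}\{e^{X_k^T\beta_0}/\hat\mu_0(Y_i;\beta_0)\}^{1/2}\,|\gamma^T(X_k-\hat E_{Y_i,\beta_0}X)|\le K_3$ almost surely.
\end{assumption}
\begin{assumption}\label{a4}
Every eigenvalue of $\Sigma$ is at least $\kappa$.
\end{assumption}
\begin{assumption}\label{a5}
Follow-up ends at a finite time $\tau$, so that $Y\le\tau$, and $P(Y\ge\tau)\ge\xi$.
\end{assumption}
\begin{assumption}\label{a6}
$s_0+s_j=o(\sqrt n/\log p)$.
\end{assumption}
\begin{assumption}\label{a7}
$\lambda\asymp\lambda_j\asymp\sqrt{\log p/n}$, and both are at least $A\sqrt{\log p/n}$ for a sufficiently large constant $A=A(K_1,K_2,K_3,\xi)$.
\end{assumption}

Assumptions \ref{a1}--\ref{a5} are those of KYZC. In particular, Assumption~\ref{a3} is their condition $\|A_{\beta_0,-j}\gamma_{\beta_0,j}\|_\infty=\mathcal O(1)$ with the rows of their matrix written out. Assumption~\ref{a6} is weaker than theirs, which has $s_j^{3/2}$ in place of $s_j$. Assumption~\ref{a7} spells out the usual meaning of their tuning condition. They too need large constants, both for the oracle inequality adapted from \citet{kongnan} and for their event $\mathcal E_n$ on which $\lambda_j$ dominates the noise.

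Write
\[
r=\sqrt{\log p/n},\qquad s=s_0+s_j+1/\log p,\qquad \epsilon_n=s\log p/\sqrt n .
\]
The term $1/\log p$ lets us include bounded $p$ and the case $s_0=s_j=0$. We have $\epsilon_n\to0$, and each of $n^{-1/2}$, $sr$, $\sqrt s\,r$ and $\sqrt n\,sr^2$ is $\mathcal O(\epsilon_n)$. Let $H=\ddot l_n(\beta_0)$ and $\|h\|_H=(h^THh)^{1/2}$.

Lemma~\ref{lem:rates} gives the rates of both Lasso estimators. Lemma~\ref{lem:linear} relates the score and the residuals $\hat v_i$ to the independent variables $v_i$.

\begin{lemma}\label{lem:rates}
Under Assumptions \ref{a1}--\ref{a7},
\[
\|\hat\beta-\beta_0\|_1+\|\hat a-a\|_1=\OP(sr),\qquad \|\hat\beta-\beta_0\|_H=\OP(\sqrt s\,r).
\]
\end{lemma}

\begin{lemma}\label{lem:linear}
Under Assumptions \ref{a1}--\ref{a7}, for $\beta\in\{\beta_0,\hat\beta\}$,
\begin{align}
-a^T\dot l_n(\beta_0)&=\frac1n\sum_{i=1}^na^Tv_i+\OP(1/n),\label{lin1}\\
\frac1n\sum_{i=1}^n\{\hat a^T\hat v_i(\beta)-a^Tv_i\}^2&=\OP(s^2r^2+1/n).\label{lin2}
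\end{align}
\end{lemma}

These two lemmas lead to the main result.

\begin{theorem}\label{thm}
Let $\hat\sigma_j$ be either $\hat\sigma_j(\beta_0)$ or $\hat\sigma_j(\hat\beta)$. Under Assumptions \ref{a1}--\ref{a7},
\begin{equation}\label{expansion}
\sqrt n(\hat b_j-\beta_{0j})=\frac1{\sqrt n}\sum_{i=1}^n\Theta_j^Tv_i+\OP(\epsilon_n),\qquad
\hat\sigma_j=\sigma_j+\OP(\epsilon_n).
\end{equation}
If $\sigma_j$ is bounded away from zero, or merely $\epsilon_n=o(\sigma_j)$, then
\begin{equation}\label{student}
\sqrt n(\hat b_j-\beta_{0j})/\hat\sigma_j=V_j+o_P(1),
\end{equation}
where $V_j=n^{-1/2}\sum_i\Theta_j^Tv_i/\sigma_j$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

Statement (\ref{student}) is Theorem~2 of KYZC. They use a lower bound on the variance when they deduce it from an additive $o_P(1)$ error in $\hat\sigma_j^2$. For misspecified linear models the same bound is condition (A6) of \citet{bvdg}. It is automatic when the working model is true, and we recover the corollary of KYZC.

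\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1}--\ref{a7} hold, that (\ref{model}) is true with $\beta=\beta_0$, and that $T$ and $C$ are independent given $X$. Then $\sigma_j$ is bounded away from zero, and (\ref{student}) also holds with $\hat\sigma_j^2$ replaced by $\tilde\sigma_j^2=\hat\Theta_j^T\hat\Sigma\hat\Theta_j$.
\end{corollary}

\section{A degenerate example}\label{sec:example}

Under misspecification, a well-conditioned $\Sigma$ does not prevent $\sigma_j$ from vanishing. The following example shows that (\ref{student}) can then fail. It is not used in the proof of Theorem~\ref{thm}.

\begin{example}\label{ex}
Let $z(t)$ equal $e^{-1}$ on $[0,1)$, $0$ on $[1,2)$ and $2$ on $[2,3)$, and let $z(3)=2-e^{1/3}$. Put
\[
\beta_*=-\tfrac12\log3,\qquad w(t)=e^{\beta_*z(t)},\qquad R(t)=R_0\exp\Big\{-\int_0^tw(u)\,du\Big\}.
\]
Let $Y$ have density $R$ on $[0,3)$ and mass $R(3)/w(3)$ at $3$, with $R_0$ the normalizing constant. Let $C=3$. Set $T=Y$ if $Y<3$, and otherwise let $T-3$ be an independent exponential variable. Take $p=n$. The first covariate is $X^{(1)}=z(Y)$, and the others are independent symmetric signs, independent of $T$.
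\end{example}

\begin{proposition}\label{prop}
In Example~\ref{ex}, Assumptions \ref{a1}--\ref{a5} hold, $s_0=1$, and $s_j=0$ for every $j$. However, $\sigma_1=0$. Under Assumption~\ref{a7} with $A$ large enough, $\sqrt n(\hat b_1-\beta_{01})/\hat\sigma_1\to+\infty$ in probability, for both choices of $\hat\sigma_1$.
\end{proposition}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Notations}

The letters $c$ and $K$ denote positive constants that depend only on $K_1,K_2,K_3,\xi$ and may change between occurrences. We abbreviate $\mu(t)=\mu_0(t;\beta_0)$, $E_t=E_{t,\beta_0}$ and $\Cov_t=\Cov_{t,\beta_0}$, and likewise with hats. Put
\[
\delta=\hat\beta-\beta_0,\qquad B=\{\beta:\|\beta-\beta_0\|_1\le1\},\qquad U=a^TX,\qquad U_i=a^TX_i .
\]

The square root in Assumption~\ref{a3} is at least $e^{-K_2}$. Comparing $k=1$ with $k=2$ gives $|\gamma^T(X_1-X_2)|\le K$, and integrating over $X_2$ gives $|\gamma^T(X-\E X)|\le K$. A translation of $X$ changes none of $l_n$, $\beta_0$, $\Sigma$, $v_i$ and $\hat v_i$. We may therefore center $X$ and assume that
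\begin{equation}\label{bounded}
\|X\|_\infty\le K,\qquad |X^T\beta_0|\le K,\qquad |U|\le K,\qquad c\le\mu(t)\le K\quad(t\le\tau).
\end{equation}
In particular, $|a^Tv_i|\le K$ and $\kappa\le\kappa\|a\|_2^2\le a^T\Sigma a=\tau_j^2\le K$.

Call a random variable $Z$ \emph{small} if $\|Z\|_{\psi_2}\le K/\sqrt n$, where $\|Z\|_{\psi_2}=\inf\{u>0:\E e^{Z^2/u^2}\le2\}$. This is a norm, and it is monotone in $|Z|$. Hence smallness is preserved by adding two variables, by multiplying by a bounded random factor, and by averaging any number of variables, however dependent. A small $Z$ satisfies $\E Z^2\le K/n$ and $P(|Z|>x)\le2e^{-cnx^2}$. We use Hoeffding's inequality in the following form: the mean of $n$ independent centered variables bounded by $K$ is small \citep[Sections 2.5--2.6]{versh}.

\subsection{Technical Lemmas}

The first lemma is deterministic and contains all that we need about the variation of the Hessian.

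\begin{lemma}\label{lem:curv}
For $\beta,\beta'\in B$ and $u,h\in\mathbb R^p$,
\begin{gather}
c\|h\|_H^2\le h^T\ddot l_n(\beta)h\le K\|h\|_H^2,\label{curv1}\\
|u^T\{\ddot l_n(\beta)-\ddot l_n(\beta')\}h|\le K\|\bX u\|_\infty\|\beta-\beta'\|_H\|h\|_H.\label{curv2}
\end{gather}
\end{lemma}

\begin{proof}
The derivative of $\hat E_{t,\beta}f$ in the direction $d$ is $\hat{\Cov}_{t,\beta}(f,d^TX)$. The derivative of $u^T\ddot l_n(\beta)h$ in that direction is therefore the symmetric form
\[
\Gamma_\beta(u,h,d)=\frac1n\sum_{i=1}^n\Delta_i\hat E_{Y_i,\beta}\{(u^TZ_i)(h^TZ_i)(d^TZ_i)\},\qquad Z_i=X-\hat E_{Y_i,\beta}X.
\]
Bound the first factor by its maximum and apply the Cauchy--Schwarz inequality to the other two:
\begin{equation}\label{third}
|\Gamma_\beta(u,h,d)|\le2\|\bX u\|_\infty\{h^T\ddot l_n(\beta)h\}^{1/2}\{d^T\ddot l_n(\beta)d\}^{1/2}.
\end{equation}
For $d=\beta-\beta_0$ we have $\|\bX d\|_\infty\le K$. By (\ref{third}) with arguments $(d,h,h)$, the function $\phi(x)=h^T\ddot l_n(\beta_0+xd)h$ satisfies $|\phi'|\le K\phi$. Hence $e^{-K}\phi(0)\le\phi(1)\le e^K\phi(0)$, which is (\ref{curv1}). For (\ref{curv2}), integrate (\ref{third}) with $d=\beta-\beta'$ along the segment from $\beta'$ to $\beta$, and use (\ref{curv1}).
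\end{proof}

The second lemma controls the noise at $\beta_0$.

\begin{lemma}\label{lem:conc}
For every $i$ and every non-random function $f$ with $|f(X)|\le K$, the variables $\hat\mu(Y_i)-\mu(Y_i)$ and $\hat E_{Y_i}f-E_{Y_i}f$ are small. So is each entry of $\dot l_n(\beta_0)$, $H-\Sigma$ and $(H-\Sigma)a$. The largest absolute value $\eta$ of these entries satisfies $\eta=\OP(r)$ and, for $A$ large enough, $P(\eta>Ar/2)\le4/p$.
\end{lemma}

\begin{proof}
Let $D_f(t)$ be the sample mean of $1(Y\ge t)e^{X^T\beta_0}f(X)$ minus its expectation. Given observation $i$, the variable $nD_f(Y_i)$ is a sum of one bounded term and $n-1$ independent centered bounded terms. So $D_f(Y_i)$ is small. The first claim follows from
\[
\hat\mu(t)-\mu(t)=D_1(t),\qquad \hat E_tf-E_tf=\frac{D_f(t)-D_1(t)\hat E_tf}{\mu(t)},
\]
because $|\hat E_tf|\le K$ and $\mu(t)\ge c$.

The entries of $\dot l_n(\beta_0)$, $H$ and $Ha$ are averages over $i$ that involve only means and covariances, under $\hat E_{Y_i}$, of $U$ and the coordinates of $X$. These variables are bounded, so replacing $\hat E_{Y_i}$ by $E_{Y_i}$ makes a small error. What remains is a mean of independent bounded terms. By (\ref{pseudo}), its expectation is the corresponding entry of $0$, $\Sigma$ or $\Sigma a$. This proves the second claim. There are at most $2p^2$ entries, so $P(\eta>xr)\le4p^{2-cx^2}$ for all $x>0$, which gives the last claim.
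\end{proof}

\subsection{Proof of Lemma~\ref{lem:rates}}

\begin{proof}
Let $(x,\nu)$ be either $(\beta_0,2\lambda)$ or $(\gamma,\lambda_j)$. Suppose that a random vector $h$ satisfies, with probability tending to one,
\begin{equation}\label{basic}
c\|h\|_H^2+\nu\|x+h\|_1\le\nu\|x\|_1+\eta\|h\|_1+\OP(\sqrt s\,r)\|h\|_H.
\end{equation}
We claim that $\|h\|_H=\OP(\sqrt s\,r)$ and $\|h\|_1=\OP(sr)$.

By passing to subsequences, we may assume that $p\to\infty$ or that $p$ is constant. Let $S$ be the support of $x$ in the first case and $\{1,\dots,p\}$ in the second. In both cases $|S|=\mathcal O(s)$, and $\eta\|h_{S^c}\|_1\le\nu\|h_{S^c}\|_1/2$ with probability tending to one, by Lemma~\ref{lem:conc}. Since $\|x\|_1-\|x+h\|_1\le\|h_S\|_1-\|h_{S^c}\|_1$, inequality (\ref{basic}) gives
\begin{equation}\label{cone}
c\|h\|_H^2+\tfrac12\nu\|h\|_1\le(\tfrac32\nu+\eta)\|h_S\|_1+\OP(\sqrt s\,r)\|h\|_H.
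\end{equation}
Moreover,
\[
\kappa\|h_S\|_1^2\le|S|\,h^T\Sigma h\le|S|\,(\|h\|_H^2+\eta\|h\|_1^2).
\]
As $s\eta=o_P(1)$, we get $\|h_S\|_1\le\mathcal O(\sqrt s)\|h\|_H+o_P(1)\|h\|_1$. Insert this in (\ref{cone}) and move the $\ell_1$ term to the left, using $\nu\asymp r$ and $\eta=\OP(r)$. The result is $c\|h\|_H^2+\nu\|h\|_1/4\le\OP(\sqrt s\,r)\|h\|_H$, which proves the claim.

For the Lasso, take $h=\delta/\max(1,\|\delta\|_1)$. By convexity, the objective in (\ref{lasso}) is no larger at $\beta_0+h\in B$ than at $\beta_0$. Taylor's formula and (\ref{curv1}) give $l_n(\beta_0+h)-l_n(\beta_0)\ge c\|h\|_H^2-\eta\|h\|_1$, so (\ref{basic}) holds. The claim gives $\|h\|_1=o_P(1)$. With probability tending to one, therefore, $h=\delta$ and $\hat\beta\in B$, and the bounds for $\delta$ follow.

For the nodewise Lasso, take $h=\hat\gamma-\gamma=a-\hat a$. Comparing the objective in (\ref{node}) at $\hat\gamma$ and at $\gamma$ gives
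\[
\tfrac12h^T\hat\Sigma h+\lambda_j\|\gamma+h\|_1\le\lambda_j\|\gamma\|_1+a^T\hat\Sigma h.
\]
Here $h^T\hat\Sigma h\ge c\|h\|_H^2$ by (\ref{curv1}). Since $a^T\Sigma h=\tau_j^2h_j=0$ and $\|\bX a\|_\infty\le K$, inequality (\ref{curv2}) gives
\[
a^T\hat\Sigma h=a^T(H-\Sigma)h+a^T(\hat\Sigma-H)h\le\eta\|h\|_1+K\|\delta\|_H\|h\|_H.
\]
So (\ref{basic}) holds again, and the claim completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
Put $m(t)=E_tU$ and $\hat m(t)=\hat E_tU$. By Lemma~\ref{lem:conc}, the errors
\[
d_k=|\hat\mu(Y_k)-\mu(Y_k)|+|\hat m(Y_k)-m(Y_k)|
\]
satisfy $\E d_k^2\le K/n$. Both assertions follow by comparison with
\begin{equation}\label{ui}
u_i=\Delta_i\{U_i-m(Y_i)\}-\frac1n\sum_{k=1}^n\Delta_kg_i(Y_k),\qquad
g_i(t)=\frac{1(Y_i\ge t)e^{X_i^T\beta_0}}{\mu(t)}\{U_i-m(t)\}.
\end{equation}

We have $a^Tv_i-u_i=n^{-1}\sum_kq_{ik}$, where $q_{ik}=\Delta_kg_i(Y_k)-\int g_i\,dF$ is bounded. Let $i\ne k$. Then $q_{ik}$ has mean zero given observation $i$, by the definition of $F$. It also has mean zero given observation $k$, because $\E g_i(t)=0$ for all $t$. Hence $\E q_{ik}q_{i'k'}=0$ whenever one of the four indices differs from the other three. This leaves $n$ terms when $i=i'$ is fixed, and at most $3n^2$ terms in all. Therefore
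\begin{equation}\label{degenerate}
\E(a^Tv_i-u_i)^2\le K/n,\qquad \E\Big\{\frac1n\sum_{i=1}^n(a^Tv_i-u_i)\Big\}^2\le K/n^2.
\end{equation}

Since $n^{-1}\sum_ig_i=(\hat\mu/\mu)(\hat m-m)$ at each $Y_k$, we have the identity
\[
-a^T\dot l_n(\beta_0)-\frac1n\sum_{i=1}^nu_i=\frac1n\sum_{k=1}^n\Delta_k\Big\{\frac{\hat\mu(Y_k)}{\mu(Y_k)}-1\Big\}\{\hat m(Y_k)-m(Y_k)\}.
\]
The right side is bounded in absolute value by $Kn^{-1}\sum_kd_k^2=\OP(1/n)$. With (\ref{degenerate}), this proves (\ref{lin1}).

With probability tending to one, $\hat\beta\in B$ and at least $n\xi/2$ of the $Y_i$ equal $\tau$. On this event $\hat\mu_0(Y_k;\beta)\ge c$ and $\|\hat v_i(\beta)\|_\infty\le K$ for all $i,k$ and all $\beta\in B$. Now $a^T\hat v_i(\beta)$ is obtained from (\ref{ui}) by replacing $e^{X_i^T\beta_0}$, $\mu(Y_k)$ and $m(Y_k)$ with $e^{X_i^T\beta}$, $\hat\mu_0(Y_k;\beta)$ and $\hat E_{Y_k,\beta}U$. These three functions of $\beta$ and their first partial derivatives are bounded by $K$ on $B$. The denominators are at least $c$, so
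\[
|\hat a^T\hat v_i(\beta)-u_i|\le K\Big(\|\hat a-a\|_1+\|\beta-\beta_0\|_1+d_i+\frac1n\sum_{k=1}^nd_k\Big).
\]
Square and average over $i$. Lemma~\ref{lem:rates} and (\ref{degenerate}) then give (\ref{lin2}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
We work on the event $\hat\beta\in B$. The optimality conditions for (\ref{node}) and the definition of $\hat\tau_j^2$ give $\|\hat\tau_j^2e_j-\hat\Sigma\hat a\|_\infty\le\lambda_j$. The entries of $\hat\Sigma$ and $H$ are bounded, so Lemmas~\ref{lem:rates}, \ref{lem:curv} and \ref{lem:conc} give
\begin{equation}\label{tau}
\hat\tau_j^2-\tau_j^2=e_j^T\hat\Sigma(\hat a-a)+a^T(\hat\Sigma-H)e_j+e_j^T(H-\Sigma)a=\OP(sr+\sqrt s\,r+n^{-1/2})=\OP(\epsilon_n).
\end{equation}

Writing $\dot l_n(\hat\beta)=\dot l_n(\beta_0)+\int_0^1\ddot l_n(\beta_0+x\delta)\delta\,dx$, we find
\begin{align*}
\hat\tau_j^2(\hat b_j-\beta_{0j})+a^T\dot l_n(\beta_0)
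={}&(a-\hat a)^T\dot l_n(\beta_0)+(\hat\tau_j^2e_j-\hat\Sigma\hat a)^T\delta\\
&+\int_0^1\hat a^T\{\hat\Sigma-\ddot l_n(\beta_0+x\delta)\}\delta\,dx.
\end{align*}
We have $\|\bX\hat a\|_\infty\le K+K\|\hat a-a\|_1=\OP(1)$. By (\ref{curv2}) and Lemma~\ref{lem:rates}, the right side is therefore bounded in absolute value by
\[
\eta\|\hat a-a\|_1+\lambda_j\|\delta\|_1+K\|\bX\hat a\|_\infty\|\delta\|_H^2=\OP(sr^2).
\]
Lemma~\ref{lem:linear} and the triangle inequality in $\mathbb R^n$ now yield
\[
\hat\tau_j^2\sqrt n(\hat b_j-\beta_{0j})=\frac1{\sqrt n}\sum_{i=1}^na^Tv_i+\OP(\epsilon_n),\qquad
\hat\tau_j^2\hat\sigma_j=\Big\{\frac1n\sum_{i=1}^n(a^Tv_i)^2\Big\}^{1/2}+\OP(\epsilon_n).
\]
Both leading terms are $\OP(1)$. Divide by $\hat\tau_j^2$, using (\ref{tau}) and $\tau_j^2\ge\kappa$. This gives the first half of (\ref{expansion}), and $\hat\sigma_j=\bar\sigma+\OP(\epsilon_n)$ with $\bar\sigma^2=n^{-1}\sum_i(\Theta_j^Tv_i)^2$.

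The variables $\Theta_j^Tv_i$ are i.i.d., centered and bounded by $K/\kappa$. So $\bar\sigma^2$ has mean $\sigma_j^2$ and variance $\mathcal O(\sigma_j^2/n)$. If $\sigma_j>0$, then $|\bar\sigma-\sigma_j|\le|\bar\sigma^2-\sigma_j^2|/\sigma_j=\OP(n^{-1/2})$. If $\sigma_j=0$, then $\bar\sigma=0$. This completes (\ref{expansion}).

When $\epsilon_n=o(\sigma_j)$, the summands of $V_j$ are bounded by $K/(\kappa\sqrt n\,\sigma_j)\to0$. Lindeberg's central limit theorem then applies to $V_j$, and (\ref{student}) follows from (\ref{expansion}).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Centering $X$ only rescales $\alpha$. Under the model, $dF(t)=\mu(t)\alpha(t)\,dt$, so $v_i=\int(X_i-E_tX)\,dM_i(t)$ with
\[
M_i(t)=1(Y_i\le t,\Delta_i=1)-\int_0^t1(Y_i\ge u)e^{X_i^T\beta_0}\alpha(u)\,du.
\]
This is a martingale whose predictable variation is the subtracted integral \citep{ag}. Hence $\E v_iv_i^T=\Sigma$ and $\sigma_j^2=1/\tau_j^2\ge c$. By the optimality conditions for (\ref{node}),
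\[
|\hat a^T\hat\Sigma\hat a-\hat\tau_j^2|\le\lambda_j\|\hat\gamma\|_1\le\lambda_j(\sqrt{s_j}\,\|a\|_2+\|\hat a-a\|_1)=o_P(1).
\]
With (\ref{tau}), this gives $\tilde\sigma_j^2=\hat a^T\hat\Sigma\hat a/\hat\tau_j^4=\sigma_j^2+o_P(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
We use the uncentered covariates and evaluate $\mu$, $E_t$ and $v_i$ at $\beta_*e_1$. Since $R'=-wR$, we have $\mu=R$, and $dF=R\,dt$ on $[0,3)$. Under $E_t$, the variable $Y$ has hazard $w$ on $[t,3)$. So $m(t)=E_tX^{(1)}$ is the continuous solution of $m'=w(m-z)$ with $m(3)=z(3)$. With $M(t)=\int_0^tm$, and using $w=1$ on $[1,2)$ and $w=1/3$ on $[2,3)$, we obtain
\[
\begin{array}{c|ccc}
t&[0,1]&[1,2]&[2,3]\\\hline
m(t)&e^{-1}&e^{t-2}&2-e^{(t-2)/3}\\
M(t)&te^{-1}&e^{t-2}&2t-3e^{(t-2)/3}
\end{array}
\]
When $Y_i=t$, the first coordinate of $v_i$ is $1(t<3)\{z(t)-m(t)\}-w(t)\{tz(t)-M(t)\}$. By the table, it vanishes for every $t\in[0,3]$. The other coordinates have mean zero by symmetry, so $\beta_0=\beta_*e_1$. The matrix $\Sigma$ is diagonal, with fixed positive entries $\Sigma_{11}$ and $P(\Delta=1)$. Thus $\gamma=0$ for every $j$, Assumptions \ref{a1}--\ref{a6} hold, and $\sigma_1=0$.

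Next we show that $\rho(t)=E_t\{X^{(1)}-m(t)\}^3$ is positive for $t<3$. For $t\in[2,3)$, the covariate takes two values under $E_t$, and the larger has probability at most $1-e^{-1/3}<1/2$. So $\rho(t)>0$. At $t=2$ its mean is $1$, its variance is $d=e^{1/3}-1\in(1/3,1)$, and $\rho(2)=d(1-d)$. For $t\in[1,2]$, this law has weight $q=e^{t-2}$ and the remaining mass is at $0$, which gives
\[
\rho(t)=q\{(1-q)(1+3d-2q)+d(1-d)\}>0.
\]
For $t<1$, the law at $t=1$ is mixed with a point mass at its own mean, so again $\rho(t)>0$.

Put $L(x)=l_n(xe_1)$. By (\ref{lin1}), $L'(\beta_*)=\OP(1/n)$. By Lemma~\ref{lem:conc} and the law of large numbers, $L''(\beta_*)\to\Sigma_{11}$ and $L'''(\beta_*)\to\bar\rho=\int\rho\,dF>0$ in probability. The third and fourth derivatives of $L$ are uniformly bounded, being averages of cumulants of a bounded variable. With probability tending to one, the equation $L'(\tilde x)=2\lambda$ therefore has a unique root, which is negative and satisfies
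\[
\tilde x-\beta_*=\{2/\Sigma_{11}+o_P(1)\}\lambda .
\]

This root depends only on $Y_1,\dots,Y_n$. For $k\ge2$, the $k$th entries of $\dot l_n(\tilde xe_1)$ and $\ddot l_n(\tilde xe_1)e_1$ have the form $n^{-1}\sum_ic_iX_i^{(k)}$, with coefficients $c_i$ that also depend only on $Y_1,\dots,Y_n$. The $c_i$ are bounded by $K$ when $\tilde xe_1\in B$ and at least $n\xi/2$ of the $Y_i$ equal $3$. By Hoeffding's inequality and a union bound, for large $A$ all these entries are less than $Ar$ in absolute value with probability tending to one. The optimality conditions then hold strictly off the first coordinate, and they force $\hat\beta=\tilde xe_1$ and, for $j=1$, $\hat\gamma=0$.

Consequently $\hat\tau_1^2=L''(\tilde x)$, and Taylor's formula gives
\[
\hat\tau_1^2(\hat b_1-\beta_*)=L''(\tilde x)(\tilde x-\beta_*)-L'(\tilde x)=-L'(\beta_*)+\tfrac12\{\bar\rho+o_P(1)\}(\tilde x-\beta_*)^2 .
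\]
Since $nr^2=\log n\to\infty$, this is positive and of exact order $r^2$ in probability. By (\ref{lin2}), $\hat\tau_1^2\hat\sigma_1=\OP(r)$. The studentized statistic thus grows at least at the rate $\sqrt n\,r=\sqrt{\log n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{ag}
Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} \textbf{10}, 1100--1120.

\bibitem[Bach(2010)]{bach}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} \textbf{4}, 384--414.

\bibitem[Bickel et~al.(2009)]{brt}
Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} \textbf{37}, 1705--1732.

\bibitem[B\"uhlmann and van~de Geer(2015)]{bvdg}
B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. \emph{Electron. J. Stat.} \textbf{9}, 1449--1473.

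\bibitem[Cox(1972)]{cox}
Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} \textbf{34}, 187--220.

\bibitem[Fan et~al.(2026)]{fan}
Fan, Y., Gao, L., Li, D. and Lv, J. (2026). HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132.

\bibitem[Fang et~al.(2017)]{fang}
Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. R. Stat. Soc. B} \textbf{79}, 1415--1437.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem[Huang et~al.(2013)]{huang}
Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} \textbf{41}, 1142--1165.

\bibitem[Javanmard and Montanari(2014)]{jm}
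Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} \textbf{15}, 2869--2909.

\bibitem[Kong and Nan(2014)]{kongnan}
Kong, S. and Nan, B. (2014). Non-asymptotic oracle inequalities for the high-dimensional Cox regression via Lasso. \emph{Statist. Sinica} \textbf{24}, 25--42.

\bibitem[Kong et~al.(2018)]{kyzc}
Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535. Journal version: \emph{Scand. J. Stat.} \textbf{48} (2021).

\bibitem[Lin and Wei(1989)]{linwei}
Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{J. Amer. Statist. Assoc.} \textbf{84}, 1074--1078.

\bibitem[Ning and Liu(2017)]{ning}
Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} \textbf{45}, 158--195.

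\bibitem[van~de Geer(2008)]{vdg08}
van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} \textbf{36}, 614--645.

\bibitem[van~de Geer et~al.(2014)]{vdg14}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} \textbf{42}, 1166--1202.

\bibitem[Vershynin(2018)]{versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xia et~al.(2023)]{xia}
Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. \emph{Scand. J. Stat.} \textbf{50}, 550--571.

\bibitem[Yu et~al.(2021)]{yu}
Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. \emph{Statist. Sinica} \textbf{31}, 243--267.

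\bibitem[Zhang and Zhang(2014)]{zhang}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} \textbf{76}, 217--242.

\end{thebibliography}
\end{document}
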